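# Agential Reasoning for Any Number of Agents: Decidability of STIT Schemata and Completeness for Monodic STIT Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision procedures for the STIT logics $\mathsf{Ldm}^m_n$ ($m$ agents with at most $n$ choices each, and no limit if $n=0$) treat one number of agents at a time. We consider *schemata*, in which a single variable ranges over the agents, and prove that it is decidable whether a schema holds in $\mathsf{Ldm}^m_n$ for every $m$. For each fixed $n\neq1$ the problem is complete for the level $\Pi_2^{\mathrm E}$ of the weak exponential hierarchy. It is $\Pi_3^{\mathrm E}$-complete when $n$ is given in binary. Validity stabilizes after doubly exponentially many agents, and for $n=0$ that many can be needed. The results rest on the fact that independence of agents acts as a quantifier over sets of agents. For $n\ne1$, this makes first-order STIT logic as hard as full second-order logic. Nevertheless, we give a Hilbert calculus that is complete for monodic sentences, whose modal subformulae have at most one free variable.

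## 1 Introduction

STIT logic describes what agents see to by their choices [4]. Its basic systems are the atemporal logics $\mathsf{Ldm}^m_n$ of individual agency. Xu proved them decidable [22], and satisfiability with unlimited choice is NEXPTIME-complete for $m\geq2$ [3]. Lyon and van Berkel [14] gave cut-free labelled calculi for all these logics, with terminating proof-search for one agent. They later extended proof-search to each fixed number of agents [15].

Many claims about agency, however, do not fix the number of agents. A norm addresses everyone, and a responsibility gap is an outcome that nobody sees to. The central axiom of STIT, *independence of agents*, has this character too:
$$\textstyle\bigwedge_{i\in Ag}\Diamond[i]p_i\to\Diamond\bigwedge_{i\in Ag}[i]p_i .$$
It stands for a different formula for each $m$, and [14] derives all of them by one schematic argument. Existing procedures can test any single instance of such a schema. We ask whether the whole family can be decided, and whether it always has one uniform proof.

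To this end we add quantifiers over agents, as in term-modal logic [7]. The obstacle is independence. It speaks of all functions that assign choices to agents, so it becomes a second-order condition. It also prevents the duplication of agents in a model, even without equality (Ex. 1).

The paper makes three contributions.

First, we determine what independence expresses. With unlimited choice, monodic sentences whose world-dependent predicates are at most unary define exactly the monadic $\Sigma_3$ properties of a fixed network of agents (Thm. 1). Without monodicity, and for $n\ne1$, the logic is as hard as full second-order logic (Thm. 2).

Second, we prove that one first-order axiom schema captures independence for monodic sentences without network predicates (Thm. 3).

Third, we decide validity of schemata for all $m$ at once. We give a cutoff on the number of agents (Thm. 4) and the exact complexity (Thm. 5). It follows that a schema valid for all $m$ has Hilbert proofs of size polynomial in $m$. For $n\neq1$, the cut-free calculi of [14] can require exponential size (Thm. 6).

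Monodicity and quasimodels are due to Hodkinson, Wolter and Zakharyaschev [10,21]. Quasimodels that count elements appear in [2], and monodic term-modal logic without independence is treated in [17]. Indexed propositional schemata are studied in [1], and cutoffs come from parameterized verification [6]. Schwarzentruber and Semmling [18] obtain a $\Sigma_3$ upper bound for a propositional STIT fragment with an unbounded number of agents; the input there is a single formula. We know of no earlier decision procedure or completeness theorem for STIT with quantification over agents.

Sec. 2 fixes the logics. Sec. 3 studies expressive power and completeness, and Sec. 4 treats decidability and complexity. Three proofs are deferred to App. A.

## 2 Logical Preliminaries

We distinguish *state predicates*, whose extensions depend on the world, from *network predicates*, which describe fixed relations between agents. Network predicates are used only up to Cor. 1. All later results concern the language without them.

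**Definition 1 (Language, Monodic Formula, Schema).** Formulae are given by
$$\phi::=P\bar x\mid x=y\mid\neg\phi\mid\phi\wedge\phi\mid\forall x\,\phi\mid\Box\phi\mid[x]\phi,$$
where $P$ is a predicate of any arity, possibly $0$. The index $x$ is free in $[x]\phi$. Other connectives, $\exists$, $\Diamond$ and $\langle x\rangle$ are defined as usual.

A formula is *monodic* iff each subformula $\Box\psi$ or $[x]\psi$ has at most one free variable. A *schema* is a sentence that uses only the variable $x$, no equality, and only nullary and unary state predicates. Every schema is monodic.

**Definition 2 (Premodels and $n$-Models).** A *network* $\mathfrak N$ is a structure for the network predicates on a non-empty set $Ag$ of any cardinality. A *premodel over* $\mathfrak N$ consists of a non-empty set $W$ of worlds, an interpretation of the state predicates on $Ag$ at each world, and relations $R_a$ $(a\in Ag)$ satisfying (C1). It is an *$n$-model* iff it also satisfies (C2) and (C3).

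- **(C1)** Each $R_a$ is an equivalence relation on $W$. Its classes are the *cells* of $a$.
- **(C2)** For every family $(u_a)_{a\in Ag}$ of worlds, $\bigcap_{a}R_a(u_a)\neq\emptyset$.
- **(C3)** If $n>0$, each agent has at most $n$ cells.

**Definition 3 (Semantic Clauses).** Quantifiers range over $Ag$, and $=$ is identity. The formula $\Box\phi$ holds iff $\phi$ holds at all worlds. If $x$ denotes $a$, then $[x]\phi$ holds at $w$ iff $\phi$ holds throughout $R_a(w)$. A sentence is *$n$-satisfiable* iff it holds at some world of some $n$-model, and *$n$-valid* iff its negation is not $n$-satisfiable.

The *instance* $\phi^{(m)}$ of a schema is obtained by expanding $\forall x$ into a conjunction over $1,\dots,m$ and reading each $Pi$ as a propositional variable. The $n$-models with $m$ agents are the $\mathsf{Ldm}^m_n$-models. Hence $\phi$ holds in all of them iff $\phi^{(m)}$ is a theorem of $\mathsf{Ldm}^m_n$ [14, Thm. 1].

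*Example 1.* The schema $p\wedge\Diamond\neg p\wedge\neg\exists x[x]p$ says that $p$ is an avoidable outcome which nobody sees to. For $n\neq1$, the schema $\forall x(\Diamond[x]p\wedge\Diamond[x]\neg p)$ has a model with one agent. By (C2) it has none with more.

**Definition 4 (The Calculus $\mathsf{QLdm}_n$).** We extend classical first-order logic with equality, stated for all formulae, by $\Box$-necessitation, the $\mathsf{S5}$ axioms for $\Box$ and $[x]$, and the following axioms:

- (Bridge) $\Box\phi\to[x]\phi$;
- (BF) $\forall y\Box\phi\to\Box\forall y\phi$, and $\forall y[x]\phi\to[x]\forall y\phi$ for $y$ distinct from $x$;
- (Id) $x=y\to\Box\,x=y$, and $x\neq y\to\Box\,x\neq y$;
- (IOA) $\forall x\Diamond[x]\phi\to\Diamond\forall x[x]\phi$, where $\phi$ may have further free variables;
- (APC$_n$) $\bigwedge_{i=1}^n\Diamond\big(\bigwedge_{l<i}\neg\phi_l\wedge[x]\phi_i\big)\to\bigvee_{i=1}^n\phi_i$, if $n>0$.

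## 3 Independence of Agents as a Set Quantifier

### 3.1 Quasimodels

Fix $n$ and a monodic sentence $\phi$. List the occurrences of modal subformulae of $\Diamond\phi=\neg\Box\neg\phi$ as $\mu_1,\dots,\mu_k$. Each $\mu_j$ is $\Box\psi_j$ or $[x_j]\psi_j$, where $x_j$ is its free variable. If $\mu_j$ is closed, put $x_j=x$.

Take fresh unary predicates $P_j,B_j,C_j$. Let $\psi^*$ result from a subformula $\psi$ by replacing its outermost modal subformulae as follows: $[x_j]\psi_j$ becomes $C_jx_j$, an open $\Box\psi_j$ becomes $B_jx_j$, and a closed $\Box\psi_j$ becomes $\forall x\,B_jx$. Define the first-order sentence
$$\alpha:=(\Diamond\phi)^*\wedge\bigwedge_{j\le k}\forall x_j\big((P_jx_j\leftrightarrow\psi_j^*)\wedge(B_jx_j\to C_jx_j)\wedge(C_jx_j\to P_jx_j)\big).$$

**Definition 5 (Type, Menu, Selection).** A *type* is a pair $c=(\beta_c,\gamma_c)$ with $\beta_c\subseteq\gamma_c\subseteq\{1,\dots,k\}$. Let $T$ be the set of all $3^k$ types. In a model of $\alpha$, the type of an element $a$ is $(\{j\mid B_ja\},\{j\mid C_ja\})$. A *demand* is a pair $(c,j)$ with $j\notin\gamma_c$.

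A *menu* is a non-empty $K\subseteq T$ such that $\beta_c=\bigcap_{d\in K}\gamma_d$ for all $c\in K$, and $|K|\le n$ if $n>0$. A *population* assigns a menu $K_a$ to each agent $a$. A *selection* is a function $\sigma$ with $\sigma(a)\in K_a$ for all $a$.

**Definition 6 (Quasimodel).** Given a population on $\mathfrak N$, a *scene* is an expansion of $\mathfrak N$ to a model of $\alpha$ whose type function is a selection. The population is a *quasimodel* iff:

- **(Q1)** every selection is the type function of a scene;
- **(Q2)** for every agent $a$ and demand $(c,j)$ with $c\in K_a$, there is a scene in which $a$ has type $c$ and $P_ja$ fails.

**Lemma 1 (Representation).** *A monodic sentence holds at some world of an $n$-model over $\mathfrak N$ iff it has a quasimodel on $\mathfrak N$.*

*Proof.* First take any premodel in which $\phi$ holds somewhere. For a world $w$, let $\mathfrak A_w$ expand the structure at $w$ by interpreting $P_j$, $B_j$, $C_j$ as the extensions at $w$ of $\psi_j$, $\Box\psi_j$, $[x_j]\psi_j$. Then $\mathfrak A_w\models\alpha$, and the type of $a$ in $\mathfrak A_w$ depends only on the cell $R_a(w)$. Let $K_a$ be the set of these types.

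The formula $\Box\psi_j$ holds of $a$ iff $[x_j]\psi_j$ holds of $a$ at every world. So $K_a$ is a menu, provided it meets the size bound. The structures $\mathfrak A_w$ witness (Q2). In an $n$-model, (C3) gives the size bound and (C2) gives (Q1).

Conversely, take a quasimodel. Let $W$ be its set of scenes, and let $R_a$ relate scenes that give $a$ the same type. By (Q1), $W\ne\emptyset$ and (C2) holds. Conditions (C1) and (C3) are immediate.

By $\alpha$ and (Q2), $C_ja$ holds in $w$ iff $P_ja$ holds throughout $R_a(w)$. Likewise, $P_ja$ holds in all scenes iff $j\in\gamma_c$ for all $c\in K_a$, which by the definition of a menu is equivalent to $B_ja$. Induction on the subformulae $\psi$ of $\Diamond\phi$ now shows that $\psi$ holds at $w$ iff $w\models\psi^*$, under every assignment. Hence $\Diamond\phi$ holds. ∎

### 3.2 Expressive Power

A *monadic $\Sigma_3$ sentence* has the form $\exists\bar X\,\forall\bar Y\,\exists\bar Z\,\psi$, with set variables $\bar X,\bar Y,\bar Z$ and first-order $\psi$. The three blocks will correspond to what is settled, what the agents choose, and what their choices leave open.

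**Theorem 1 (Monadic $\Sigma_3$).**

1. *From $n$ and a monodic sentence $\phi$ with state predicates of arity at most one, we can compute a monadic $\Sigma_3$ sentence that is true in exactly the networks over which $\phi$ is $n$-satisfiable.*
2. *Conversely, from a monadic $\Sigma_3$ sentence with $r$ universal set variables we can compute such a $\phi$, which defines the same networks whenever $n=0$ or $n\geq2^r$.*

*Proof.* (1) We express the existence of a quasimodel. The first block partitions the agents according to their menus. The second quantifies over sets $Y_c$ $(c\in T)$ and a set $Y$. The third contains one copy of the non-network predicates of $\alpha$ for (Q1), and one copy for each demand. Nullary predicates are coded by non-emptiness of a set.

The matrix says that the first block is a partition and makes two further requirements. If the $Y_c$ describe a selection, then the first copy is a scene with that type function. If $Y=\{a\}$ and $c\in K_a$, then the copy for each demand $(c,j)$ is a scene as in (Q2).

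(2) Regard the set variables as state predicates, and let $\phi$ be
$$\bigwedge_i\forall x(\Box X_ix\vee\Box\neg X_ix)\ \wedge\bigwedge_{\epsilon\in\{0,1\}^r}\forall x\,\Diamond[x](\bar Yx=\epsilon)\ \wedge\ \Box\psi .$$
Here $\bar Yx=\epsilon$ says that $Y_1x,\dots,Y_rx$ have the truth values $\epsilon$. In a model of $\phi$, the value of $\bar X$ is constant. By (C2) every value of $\bar Y$ occurs at some world, and that world supplies $\bar Z$.

Conversely, fix a witness $\bar X$. Let the worlds be all values of $\bar Y$, let $R_a$ be agreement at $a$, and choose a witness $\bar Z$ at each world. Each agent has $2^r$ cells. ∎

**Corollary 1 (Networks).** *For the sentences of Thm. 1(1), $n$-satisfiability over a class of networks is decidable whenever monadic $\Sigma_3$ satisfiability over that class is. For $n=0$ the converse holds too.*

This covers all finite linear orders, all finite trees, and all finite graphs of treewidth at most a given bound, since these classes have decidable monadic second-order theories [5].

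From now on there are no network predicates. A single non-monodic conjunct can still simulate one.

**Theorem 2 (Second-Order Hardness).** *For $n\neq1$, $n$-satisfiability of arbitrary sentences is many-one equivalent to satisfiability in full second-order logic. In particular, $n$-validity is not recursively enumerable.*

*Proof.* Conditions (C1)–(C3) and the semantic clauses are second-order expressible, which gives one reduction.

For the other we use the power set technique of [9]. Second-order satisfiability reduces to monadic second-order satisfiability over relational signatures: add a sort of tuples with projections, and replace relations by sets of tuples. Given a monadic second-order sentence $\chi$, take fresh predicates $D,E,Y$. Obtain a first-order sentence $\chi^\circ$ by relativizing individual quantifiers to $D$, replacing each set variable by a new individual variable $y$, and reading membership as $Exy$. Consider the conjunction of $\chi^\circ\wedge\exists x\,Dx$ with
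$$\forall x(\Diamond Dx\to\Box Dx),\qquad\forall x\forall y(\Diamond Exy\to\Box Exy),$$
$$\forall x(\Diamond[x]Yx\wedge\Diamond[x]\neg Yx),\qquad\Box\exists y\forall x\big(Dx\to(Exy\leftrightarrow Yx)\big).$$
In a model, $D$ and $E$ are constant, and by (C2) the predicate $Y$ takes every set of agents as a value. So $E$ codes every subset of $D$, and $\chi$ has a model on $D$.

Conversely, given a model of $\chi$ on $D$, put $Ag=D\sqcup\mathcal P(D)$ and let $E$ be membership. Put $W=\mathcal P(Ag)$, let $Y$ have extension $w$ at $w$, and let $R_a$ be agreement at $a$. Each agent has two cells. ∎

### 3.3 Completeness for Monodic Sentences

The axiom (IOA) supplies only definable combinations of choices, so the canonical premodel need not satisfy (C2). For monodic sentences, compactness supplies the missing combinations. The following lemma is proved in App. A.

**Lemma 2 (Canonical Premodel).** *Every $\mathsf{QLdm}_n$-consistent sentence holds somewhere in a premodel with at most countably many agents, in which all theorems hold at all worlds under all assignments.*

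**Theorem 3 (Soundness and Completeness).** *For every $n$, a monodic sentence without network predicates is $n$-valid iff it is derivable in $\mathsf{QLdm}_n$.*

*Proof.* Soundness of (IOA) follows from (C2). The antecedent of (APC$_n$) provides $n$ distinct cells, which exhaust $W$ by (C3). The other axioms and rules are standard.

For completeness, let $\phi$ be consistent and monodic. Take the premodel of Lem. 2, and form $\mathfrak A_w$ and $K_a$ as in the proof of Lem. 1. It remains to establish the size bound and (Q1).

Let $\tau_c(x)$ be the conjunction of the formulae $\Box\psi_j$, $[x]\psi_j$ or their negations which says that $x$ has type $c$, with variables renamed as needed. These formulae are mutually exclusive and constant on each cell of $x$. If $n>0$ and $K_a$ contained distinct $c_0,\dots,c_n$, then (APC$_n$) with $\phi_i=\tau_{c_i}(x)$ would fail where $a$ has type $c_0$. So each $K_a$ is a menu.

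Let $\sigma$ be a selection, and let $Z$ be the set of types that it takes infinitely often. Let $F=\{a_1,\dots,a_r\}$ be any finite set containing all agents $a$ with $\sigma(a)\notin Z$. Put
$$\theta:=\bigvee_{i\le r}\big(x=y_i\wedge\tau_{\sigma(a_i)}(x)\big)\ \vee\ \Big(\bigwedge_{i\le r}x\neq y_i\wedge\bigvee_{c\in Z}\tau_c(x)\Big),$$
and let $y_i$ denote $a_i$. Each agent $a$ satisfies $\theta$ throughout a cell of type $\sigma(a)$. By (IOA), $\forall x\,\theta$ holds at some world $v$. Thus $\mathfrak A_v$ is a model of $\alpha$ with exactly $|\sigma^{-1}(c)|$ elements of each type $c\notin Z$. It has at least $|F\cap\sigma^{-1}(c)|$ elements of each type $c\in Z$.

The set $F$ can be enlarged at will. By compactness and the Löwenheim–Skolem theorem, $\alpha$ therefore has an at most countable model with the same exact numbers outside $Z$ and infinitely many elements of each type in $Z$. Since $Ag$ is at most countable, a bijection turns this model into a scene with type function $\sigma$. So (Q1) holds, and $\phi$ is $n$-satisfiable by Lem. 1. ∎

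## 4 Decidability and Complexity

**Definition 7 (Good Function).** A function $\pi$ from a non-empty set to $T$ is *good* iff it is the type function of a model of $\alpha$. For a demand $(c,j)$, it is *$(c,j)$-good* iff it is the type function of a model of
$$\alpha_{c,j}:=\alpha\wedge\exists x(\text{$x$ has type $c$}\wedge\neg P_jx).$$

Without network predicates, elements of equal type can be interchanged. So (Q1) says that all selections are good. Condition (Q2) says that for each demand $(c,j)$ with $c\in K_a$, some $(c,j)$-good selection maps $a$ to $c$.

Now let $\phi$ be a schema, so that $\alpha$ has only one variable. Let $q$ be the number of quantifiers in $\alpha$ plus one, and put $h=q|T|$. The *trace* of $\pi$ is the function $\mathrm{tr}\,\pi:c\mapsto\min(q,|\pi^{-1}(c)|)$.

**Lemma 3 (Monotonicity).** *Let $\phi$ be a schema. If $\pi$ is good, $\pi'$ has the same range, and $\mathrm{tr}\,\pi'\geq\mathrm{tr}\,\pi$, then $\pi'$ is good. Hence goodness depends only on the trace. It can be decided from the trace in time $2^{\mathrm{poly}(|\phi|)}$. The same holds for $(c,j)$-goodness.*

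*Proof.* Every subformula $\forall x\,\delta$ of $\alpha$ or $\alpha_{c,j}$ is closed. In a model with type function $\pi$, pick a counterexample to each false one. At most $q$ elements are picked. So there is a type-preserving map $f$ from the domain of $\pi'$ to that of $\pi$ whose range contains all of them. Pull the predicates back along $f$. By induction, a subformula holds of $b$ iff it holds of $f(b)$. This proves the first claim.

To test a trace $t$, try all truth values for the nullary predicates and the subformulae $\forall x\,\delta$. Call a valuation of the unary predicates *permitted* iff it satisfies $\delta$ whenever $\forall x\,\delta$ is declared true. Check that the sentence evaluates to true and that each $c$ with $t(c)>0$ extends to a permitted valuation. Finally, search for at most $q$ permitted valuations, at most $t(c)$ of each type $c$, which refute all $\forall x\,\delta$ declared false. ∎

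**Theorem 4 (Cutoff).** *From a schema $\phi$ and $n$ we can compute a number $m_0$ such that $n$-satisfiability of $\phi$ with exactly $m$ agents has the same answer for all finite and infinite $m\geq m_0$. We have $m_0\le2^{2^{O(|\phi|)}}$, and $m_0\le2^{O(n|\phi|)}$ if $n>0$.*

*Proof.* Suppose that at least $h$ agents hold a menu $K$. The traces of selections on these agents are exactly the functions $e:K\to\{0,\dots,q\}$ that take the value $q$. Indeed, some type must be chosen at least $q$ times. Conversely, at most $h$ agents realize $e$, and the others can choose a type with $e(c)=q$.

This set of traces does not depend on the number of holders. The trace of a whole selection is the sum of its traces on the individual menus, truncated at $q$. For the holders of $K$, (Q2) asks by symmetry only for a $(c,j)$-good selection with $e(c)>0$. So the number of holders can be changed to any other cardinal $\geq h$ without affecting (Q1) or (Q2).

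Let $m_0$ be $h$ times the number of menus. In a quasimodel with at least $m_0$ agents, some menu has at least $h$ holders. Reduce every such number to $h$, which leaves at most $m_0$ agents. Then increase one of them to reach any desired $m\geq m_0$. There are at most $2^{|T|}$ menus, and at most $|T|^n$ if $n>0$. ∎

Together with Thm. 3, this answers both questions of the introduction.

**Corollary 2 (Decidability).** *Let $\phi$ be a schema and $m_0$ the cutoff for $\neg\phi$. The following are equivalent and decidable: (i) $\phi^{(m)}$ is a theorem of $\mathsf{Ldm}^m_n$ for all $m\geq1$; (ii) this holds for $1\le m\le m_0$; (iii) $\phi$ is $n$-valid; (iv) $\phi$ is derivable in $\mathsf{QLdm}_n$.*

We turn to complexity. Let $\Sigma_i^{\mathrm E}$ be the class of problems decidable in alternating time $2^{\mathrm{poly}}$ with $i$ quantifier blocks, the first existential [13]. Let $\Pi_i^{\mathrm E}$ be the class of their complements. Models may need doubly exponentially many agents (Lem. 5), so an optimal algorithm cannot list them. We list an exponential core and describe the remaining agents implicitly.

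**Definition 8 (Certificate).** Take a population on a finite non-empty set $A_0$, a set $U\subseteq T$, and a set $\Pi$ of partial selections on $A_0$. Call a menu *admissible* iff it is contained in $U$ and meets the range of every $\pi\in\Pi$. These data form a *certificate* iff:

- **(a)** each $K_a$ meets the range of every $\pi\in\Pi$;
- **(b)** for each demand $(c,j)$ with $c\in U$, some $\pi\in\Pi$ is $(c,j)$-good;
- **(c)** if $K_a$ is not admissible and $(c,j)$ is a demand with $c\in K_a$, then some $(c,j)$-good $\pi\in\Pi$ has $\pi(a)=c$;
- **(d)** for every selection $\sigma$ on $A_0$ and every $e:T\to\{0,\dots,q\}$ vanishing outside $U$, if each admissible menu contains a type $c$ with $e(c)=q$, then the trace $\min(q,\mathrm{tr}\,\sigma+e)$ is good.

**Lemma 4.** *A schema with a certificate is $n$-satisfiable. Every $n$-satisfiable schema $\phi$ has a certificate of size $2^{O(|\phi|)}$.*

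*Proof.* Given a certificate, add $h$ new agents for each admissible menu. For any selection, its trace $e$ on the new agents satisfies the hypothesis of (d). So (Q1) holds.

Every menu of the enlarged population meets the range of every $\pi\in\Pi$. Hence $\pi$ extends to a total selection with the same range, and $(c,j)$-goodness is preserved by Lem. 3. With (c), this gives (Q2) for agents whose menus are not admissible. For a new agent $b$ and a demand $(c,j)$ with $c\in K_b$, take $\pi$ from (b). Its range contains $c$, so we may extend it with $b\mapsto c$. An agent of $A_0$ with an admissible menu can be interchanged with a new agent. So we have a quasimodel.

Conversely, by Thm. 4 take a quasimodel on a finite set $A$. For each type $c$, put into $A_1$ exactly $|T|+1$ agents whose menus contain $c$, or all of them if there are fewer. Let $U$ be the union of the menus of the agents outside $A_1$. Then each $c\in U$ lies in the menus of more than $|T|$ agents.

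For each $a\in A_1$ and demand $(c,j)$ with $c\in K_a$, take a selection witnessing (Q2). Restrict it to at most $h+1$ agents, including $a$, without changing its trace. Let $\Pi$ consist of these restrictions, and let $A_0$ be the union of $A_1$ and their domains. The size is polynomial in $|T|$, $q$ and $k$.

Each $\pi\in\Pi$ has the range of a total selection. So (a) holds, and every agent outside $A_1$ has an admissible menu. Conditions (b) and (c) follow.

For (d), we claim that a function $\rho$ is good if it arises from a selection on $A$ by adding finitely many elements with types in $U$. We use induction on their number, starting from (Q1). Delete one added element, say of type $c$. If $c$ disappears from the range, then two of the agents whose menus contain $c$ have the same value, and we change one of them to $c$. In either case the resulting function is good by the induction hypothesis. It has the same range as $\rho$ and no larger trace, so $\rho$ is good by Lem. 3.

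Now let $\sigma$ and $e$ satisfy the hypothesis of (d). Extend $\sigma$ to $A$ by letting each remaining agent choose a type $c$ with $e(c)=q$. Then add $e(c)$ elements of each type $c$. The result is good by the claim, and its trace is $\min(q,\mathrm{tr}\,\sigma+e)$. ∎

The matching lower bounds are proved in App. A.

**Lemma 5 (Lower Bounds).**

1. *For each fixed $n\ne1$, $n$-satisfiability of schemata is $\Sigma_2^{\mathrm E}$-hard.*
2. *It is $\Sigma_3^{\mathrm E}$-hard when $n$ is part of the input in binary.*
3. *There are $0$-satisfiable schemata of size polynomial in $\ell$ whose models all have at least $2^{2^\ell}$ agents.*

**Theorem 5 (Complexity).** *Consider the problem whether all instances $\phi^{(m)}$ of a given schema are theorems of the respective logics $\mathsf{Ldm}^m_n$. For each fixed $n\neq1$ it is $\Pi_2^{\mathrm E}$-complete. With $n$ part of the input in binary it is $\Pi_3^{\mathrm E}$-complete.*

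*Proof.* By Cor. 2 and Lem. 5, only the upper bounds for satisfiability remain. Guess the data of a certificate and check (a)–(c) in exponential time. Universally choose $\sigma$ and $e$. Accept if the trace in (d) is good or some admissible menu avoids $\{c\mid e(c)=q\}$. Guessing this menu gives the $\Sigma_3^{\mathrm E}$ bound.

For fixed $n>0$, the last guess can be replaced by trying all of the at most $|T|^n$ menus. For $n=0$, an admissible menu stays admissible when we add types from $U$ with the same first component. So it suffices to try, for each $\beta$, the set $\{c\in U\mid\beta_c=\beta,\ e(c)<q\}$. Both cases lie in $\Sigma_2^{\mathrm E}$. ∎

For $n=1$, the operator $[x]$ coincides with $\Box$. We then obtain one-variable quantified $\mathsf{S5}$, whose validity problem is coNEXPTIME-complete [16,2].

Completeness also has a consequence for the propositional calculi.

**Theorem 6 (Proof Size).**

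1. *Fix $n$ and a schema $\phi$ all of whose instances are theorems. Then $\phi^{(m)}$ has a derivation of size polynomial in $m$ in the Hilbert calculus for $\mathsf{Ldm}^m_n$.*
2. *For $n\ne1$ there is such a schema for which every derivation tree of $w:\phi^{(m)}$ in the cut-free calculi $\mathsf{G3Ldm}^m_n$ and $\mathsf{Ldm}^m_n\mathsf L$ of [14] has at least $2^m$ leaves.*

*Proof.* (1) By Cor. 2, fix a $\mathsf{QLdm}_n$-derivation of $\phi$, with $r$ variables. Replace each line by its expansions under the $m^r$ assignments, evaluating equalities as $\top$ or $\bot$. These formulae have polynomial size. Quantifier and equality steps become propositional inferences of polynomial size, and (Id) becomes trivial. The axiom (BF) becomes distribution of a box over $m$ conjuncts. All remaining axioms and rules, including (IOA) and (APC$_n$), become their propositional counterparts.

(2) See App. A. ∎

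Decidability extends to equality, counting and binary relations between agents. Here we take the counting quantifiers $\exists^{\geq r}$ as primitive, which does not affect Lem. 1.

**Theorem 7 (Two Variables with Counting).** *Let $\phi$ be a monodic two-variable sentence with counting quantifiers, equality, and state predicates of arity at most two. For every $n$, the set of finite $m$ such that $\phi$ is $n$-satisfiable with $m$ agents is effectively Presburger-definable. In particular, its emptiness is decidable.*

*Proof.* The sentences $\alpha$ and $\alpha_{c,j}$ belong to two-variable logic with counting. For such a sentence, the vectors counting the elements of each type in its finite models form an effectively Presburger-definable set. This is the many-sorted form of [12, Thm. 2.1].

A finite population is described by the numbers $m_K$ of holders of each menu. A selection is described by a splitting $m_K=\sum_{c\in K}m_{K,c}$, and its counting vector is $(\sum_Km_{K,c})_{c\in T}$. Condition (Q1) says that every splitting gives a vector for $\alpha$. Condition (Q2) says that whenever $m_K>0$ and $(c,j)$ is a demand with $c\in K$, some splitting with $m_{K,c}>0$ gives a vector for $\alpha_{c,j}$. Both are Presburger formulae. ∎

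**A Note on Group Agency.** One may wish to add an operator $[-x]$, read "the agents other than $x$ see to it that". If $x$ denotes $a$, it is interpreted by $\bigcap_{b\neq a}R_b$. This destroys decidability even with two choices per agent.

**Theorem 8.** *For $n\neq1$, the schemata with $[-x]$ that hold in all $n$-models with finitely many agents are not recursively enumerable.*

*Proof.* It is $\Sigma^0_1$-complete whether a finite set of Wang tiles can tile some finite rectangle with a white border (see [20]). We may assume that no tile is entirely white. Take a nullary predicate for each tile, and unary predicates $H$ and $O$. Form the conjunction of the following:

- $\forall x(\Box Hx\vee\Box\neg Hx)$ and $\forall x(\Diamond[x]Ox\wedge\Diamond[x]\neg Ox)$;
- exactly one tile holds at each world;
- $\Box\forall x\big(t\wedge Hx\wedge\neg Ox\to[-x](Ox\to\bigvee\{t'\mid t'\text{ fits to the right of }t\})\big)$, for each tile $t$;
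- at each world, the tile is white on the left if no $H$-agent has $O$, and white on the right if all do;
- the last two items with $\neg H$ and the vertical direction.

Given a model with finitely many agents, fix for each agent one cell where it has $O$ and one where it lacks $O$. By (C2), choose a world $w_{ij}$ in which the first $i$ agents in $H$ and the first $j$ agents outside $H$ take the former cell, and all others take the latter. The tiles at the worlds $w_{ij}$ form a tiling of the required kind.

Conversely, given an $(r+1)\times(s+1)$ tiling, take $r$ agents in $H$ and $s$ outside it. Put $W=\mathcal P(Ag)$, let $O$ have extension $w$ at $w$, and let $R_a$ be agreement at $a$. Give $w$ the tile at position $(|w\cap H|,|w\setminus H|)$. ∎

## 5 Conclusion

For one-variable schemata, reasoning in the logics $\mathsf{Ldm}^m_n$ can be automated for all numbers of agents at once. Every valid schema has a single proof in $\mathsf{QLdm}_n$, and every invalid one has a counter-model with at most doubly exponentially many agents. Thms. 2 and 8 show that, for $n\ne1$, neither arbitrary quantification nor the operator $[-x]$ can be added.

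Our calculus is a Hilbert system. By Thm. 6, no complete calculus for schemata has proofs that expand to polynomial-size cut-free derivation trees in the calculi of [14], for $n\ne1$. A labelled calculus with a restricted cut is therefore a natural next goal. We also leave open the exact complexity in Thm. 7, and extensions by time or by the grand coalition, which are studied for fixed $m$ in [8,19].

## Appendix A: Proofs

**Lemma 2 (Canonical Premodel).**

*Proof.* Call a maximal consistent set *saturated* iff, whenever it contains $\neg\forall y\,\psi$, it contains $\neg\psi(z/y)$ for some variable $z$. The given sentence belongs to a saturated set $w_0$.

We use the standard existence lemma [11, Ch. 14]. If $O$ is a normal box satisfying the Barcan formula, $w$ is saturated and $O\psi\notin w$, then $\{\theta\mid O\theta\in w\}\cup\{\neg\psi\}$ has a saturated extension. Its proof applies the Barcan formula only to a fresh variable, so it covers both $\Box$ and $[x]$.

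Let $W$ consist of the saturated sets with the same $\Box$-formulae as $w_0$. By (Id), they all contain the same equalities. Let $Ag$ be the set of variables modulo these equalities, and interpret predicates by membership. If $a$ is the class of $x$, put $R_awu$ iff $\{\theta\mid[x]\theta\in w\}\subseteq u$. The equality axioms make this well defined, and $\mathsf{S5}$ makes it an equivalence relation.

By (Bridge) and $\mathsf{S5}$, the sets supplied by the existence lemma lie in $W$. The usual induction then shows that a formula holds at $w$, with each variable denoting its class, iff it belongs to $w$. Theorems are closed under generalization, so they hold under every assignment. ∎

**Lemma 5 (Lower Bounds).**

*Proof.* We use succinct quantified Boolean formulae. The *Boolean variables* are the strings in $\{0,1\}^\ell$. Two disjoint blocks $X$ and $Y$ of them are singled out by their first two bits. A *literal* $(v,b)$ says that $v$ has value $b$. A propositional formula $\eta(\bar s_1,\bar s_2,\bar s_3,\bar z)$ describes the set $S$ of triples of literals satisfying $\exists\bar z\,\eta$. Consider two problems.

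- **(A)** Is there an assignment $f$ to $X$ such that, for every assignment $g$ to the other variables, some triple in $S$ consists of true literals?
- **(B)** Is there an assignment $f$ to $X$ such that, for every assignment $g$ to $Y$, some total extension of $f\cup g$ makes a literal of each triple in $S$ true?

Problem (A) is $\Sigma_2^{\mathrm E}$-hard and (B) is $\Sigma_3^{\mathrm E}$-hard. Indeed, a language in $\Sigma_i^{\mathrm E}$ is given by $i$ alternating quantifiers over exponentially long words, followed by a test polynomial in their length [13, Lem. 7]. The Cook–Levin formula of the test is a 3-CNF whose clauses are recognized by a circuit computable in polynomial time from the original input. Its gates become $\bar z$, and the tableau variables join the last quantifier block. For (A), negate the formula of the complementary test.

We read a tuple $\bar r$ of nullary predicates as a bit string attached to a world. For a tuple $\bar N$ of unary predicates of the same length $L$, we read $\bar Nx$ as the *address* of $x$. Let $\mathrm{All}(\bar r,\bar N)$ be the polynomial-size schema
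$$\bigwedge_i\forall x(\Box N_ix\vee\Box\neg N_ix)\ \wedge\ \Box\exists x(\bar Nx=\bar r+1\bmod2^L)\ \wedge\ \forall x\,\Diamond(\bar r=\bar Nx).$$
It holds iff addresses are constant, every string is an address, and every string is the value of $\bar r$ at some world.

(1) Given an instance of (A), take $\bar r$ of length $\ell$, nullary predicates for the letters of $\eta$, and a unary predicate $G$. Form the conjunction of $\mathrm{All}(\bar r,\bar N)$ and

- (A1) $\forall x(\bar Nx\in X\to\Box Gx\vee\Box\neg Gx)$;
- (A2) $\Box\big(\bar r\in X\to\forall x(\bar Nx=\bar r\to Gx)\vee\forall x(\bar Nx=\bar r\to\neg Gx)\big)$;
- (A3) $\forall x(\bar Nx\notin X\to\Diamond[x]Gx\wedge\Diamond[x]\neg Gx)$;
- (A4) $\Box\big(\eta\wedge\bigwedge_{i\le3}\exists x\,(\bar Nx,Gx)=\bar s_i\big)$.

In a model, (A1) and (A2) give all agents with address $v\in X$ one constant value $f(v)$ of $G$. For any $g$, (A3) and (C2) give a world where each agent with address $v\notin X$ has value $g(v)$. There (A4) exhibits a true triple.

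Conversely, let $f$ witness (A). Take one agent for each Boolean variable and one world for each pair $(g,\bar r)$. Interpret $G$ by $f\cup g$, and let $R_a$ be agreement on $Ga$. Choose $\bar s_i$ and $\bar z$ at each world so as to describe a true triple. This is a model with at most two cells per agent.

(2) Given an instance of (B), we may assume that $S$ contains $((v,0),(v,1),(v,1))$ for each $v$. By conjoining a fresh letter, we may also assume that $\eta$ is falsifiable. Put $n=2^\ell$ and $\bar r=(\bar s_1,\bar s_2,\bar s_3,\bar z)$. Take nullary tuples $\bar t,\bar u$ of length $\ell$ and a unary tuple $\bar L$ of length $\ell+1$. We say that $x$ *displays* the literal $\bar Lx$. Form the conjunction of $\mathrm{All}(\bar r,\bar N)$, $\mathrm{All}(\bar t,\bar N')$ and

- (B1) $\Box\forall x\bigwedge_i([x]L_ix\vee[x]\neg L_ix)$;
- (B2) $\Box\big(\eta\to\forall x\bigvee_{i\le3}\bar Lx=\bar s_i\big)$;
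- (B3) $\Box\big(\bar t\in X\to\forall x(\bar Lx=(\bar t,0))\vee\forall x(\bar Lx=(\bar t,1))\big)$;
- (B4) $\Box\big(\exists x(\bar Lx\notin Y\times\{0,1\})\vee(\exists x(\bar Lx=(\bar u,0))\wedge\exists x(\bar Lx=(\bar u,1)))\big)$.

In a model, let $\Lambda_a$ be the set of literals that $a$ displays somewhere. By (B2), $\Lambda_a$ meets every triple in $S$, so it contains a literal for each Boolean variable. Moreover:

$(\ast)$ For each assignment $g$ to $Y$, some $\Lambda_a$ contains no $Y$-literal that is false under $g$.

Otherwise (B1) and (C2) would give a world where every agent displays such a false literal, contradicting (B4). So far we have not used (C3).

By (B1) and (C3), $|\Lambda_a|\le2^\ell$. Hence each $\Lambda_a$ is a total assignment meeting every triple. By (B3), all these assignments agree on $X$. Their common restriction witnesses (B), by $(\ast)$.

Conversely, let $f$ witness (B), and for each $g$ choose a suitable total extension $\Lambda_g$, viewed as a set of literals. Take one agent for each combination of $g$, an $\bar N$-address and an $\bar N'$-address. A *profile* lets each agent display a literal from its $\Lambda_g$. The worlds are all profiles together with values of $\bar r,\bar t,\bar u$ that satisfy the formulae under $\Box$ in (B2)–(B4). Let $R_a$ be agreement on the literal displayed by $a$.

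Every profile admits a value of $\bar u$ for (B4). Otherwise it displays a consistent set of $Y$-literals, all false under some $g$, although the agents for this $g$ display only literals of $\Lambda_g$. Choosing $\bar r$ to falsify $\eta$ and $\bar t\notin X$ then extends the profile to a world. So (C2) holds.

Every value of $\bar r$ occurs, since each $\Lambda_g$ meets each triple. Every value of $\bar t$ occurs, since all $\Lambda_g$ extend $f$. Each agent has $2^\ell$ cells, so we have an $n$-model of the schema.

(3) Use the schema of (2) with $X=\emptyset$, $Y=\{0,1\}^\ell$, and only the triples $((v,0),(v,1),(v,1))$. The construction above gives a model. In any $0$-model, each $\Lambda_a$ contains a literal for each Boolean variable. By $(\ast)$, each of the $2^{2^\ell}$ assignments therefore equals some $\Lambda_a$. ∎

**Theorem 6(2) (Proof Size).**

*Proof.* The schema $\forall x(\Diamond[x]Px\vee\Diamond[x]Qx)\to\Diamond\forall x(Px\vee Qx)$ is valid by (C2). In negation normal form its instance is
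$$\bigvee_{i\le m}\delta_i\ \vee\ \Diamond\bigwedge_{i\le m}(p_i\vee q_i),\qquad\text{where }\delta_i:=\Box\langle i\rangle\overline{p_i}\wedge\Box\langle i\rangle\overline{q_i}.$$

We recall the relevant rules of [14], read bottom-up. The rule $(\Box)$ introduces a fresh label, and $(\Diamond)$ may use any label. The rules for $\langle i\rangle$ pass formulae only within a component of the graph of $\mathcal R_i$-atoms. Reflexivity and Euclideanity add atoms only within such components. The rule $(\mathsf{IOA})$ adds a fresh label $v$ with one atom $\mathcal R_iu_iv$ for each $i$. The rule $(\mathsf{APC}^i_n)$ takes a list of $n+1$ labels and has one premise for each pair, joining it by an $\mathcal R_i$-atom. Initial sequents contain complementary literals at one label.

Walk upwards from the root of a derivation. Agent $i$ is *opened* at the first application of $(\wedge)$ to $\delta_i$ on the path. There we follow both premises. While some agent is unopened, assign to each label $v$, when it first appears, an unopened agent $o(v)$. At an application of $(\wedge)$ to a part of $\bigwedge_i(p_i\vee q_i)$ at $v$, follow the premise containing the conjunct with index $o(v)$.

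Call a label *$i$-marked* iff it is introduced by $(\Box)$ from a conjunct of $\delta_i$, or by $(\mathsf{IOA})$ with an $i$-marked $u_i$. If $(\mathsf{APC}^i_n)$ is applied, then $n\geq2$, so two entries of its list are both $i$-marked or both not. Follow the premise joining them. At all other inferences follow any one premise.

Along these paths, no $\mathcal R_i$-atom joins an $i$-marked label to one that is not. Hence $\overline{p_i}$ and $\overline{q_i}$ occur only at $i$-marked labels. Such a label $v$ appears after $i$ is opened, so $o(v)\ne i$. But $p_i$ and $q_i$ occur only at labels $v$ with $o(v)=i$. Thus no initial sequent is reached while an agent is unopened. Each path therefore splits $m$ times, and the derivation has at least $2^m$ leaves. ∎
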